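\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Ep}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\thet}{{\boldsymbol\theta}}
\newcommand{\thetao}{{\boldsymbol\theta_0}}
\newcommand{\Xv}{\mathbf X}
\newcommand{\xv}{\mathbf x}
\newcommand{\hv}{{\bm h}}
\newcommand{\ev}{{\bm e}}
\newcommand{\score}{\dot{\boldsymbol\ell}}
\newcommand{\hess}{\ddot{\boldsymbol\ell}}

\title{A Short Proof of Asymptotic Normality of the Maximum Likelihood
Estimator in $r$-Largest Generalized Extreme-Value Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the maximum likelihood estimator in the $r$-largest generalized
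extreme-value ($r$GEV) model, whose support moves with the parameter. Park, Shin
and Park recently proved that, for fixed $r$ and a compact parameter set with
shape $k<1$, this estimator is strongly consistent, and that it is
asymptotically normal and efficient if the true shape satisfies $k_0<1/2$. We
give a short, self-contained proof under the same assumptions. Its main step is a
one-sided Taylor inequality. On the whole parameter set, the log-density exceeds
its quadratic Taylor polynomial by at most $M\|\thet-\thetao\|^q$, where $q>2$
and $M$ is integrable. The inequality follows from Cauchy's estimate inside a
ball whose radius depends on the observation, and from the boundedness of the
density outside that ball. One comparison of two likelihood values then gives
both the rate and the limit law. No empirical-process theory, modified criterion
or differentiability in quadratic mean is needed, and all signs of $k_0$ are
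treated together.
\end{abstract}

\noindent{\bf Keywords}: Asymptotic normality; Cauchy's estimate; maximum
likelihood; moving support; observed information; $r$ largest order statistics.

\section{Introduction}
\label{sec:introduction}

The endpoint of the generalized extreme-value (GEV) distribution is a function of
its parameters. Every neighborhood of the true parameter therefore contains
points at which the log-likelihood equals $-\infty$ with positive probability,
and the classical domination conditions fail. \citet{Smith1985} studied models of
this kind through Taylor expansions on shrinking neighborhoods.
\citet{BS2017} questioned the uniformity required in that argument and proved
asymptotic normality for the GEV family by empirical-process methods. For block
maxima that are only approximately GEV distributed, \citet{Dombry2015} obtained
consistency, and \citet{DF2019} obtained an asymptotically normal root of the
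score equations that is unique in a shrinking ball. Global properties of the
likelihood have been studied by \citet{ZS2022} for exact GEV samples, by
\citet{DPR2023} for threshold exceedances, and by \citet{CPR2025} for block
maxima of time series.

The $r$GEV model retains the $r$ largest values in each block
\citep{Smith1986,Tawn1988}. For this model \citet{PSP2026b} proved that the
maximum likelihood estimator $\widehat\thet_n$ over a compact subset of
$\{\sigma>0,\ k<1\}$ is strongly consistent and that, when $k_0<1/2$,
\begin{equation}
\sqrt n(\widehat\thet_n-\thetao)
=I_r(\thetao)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\score_{\thetao}(\Xv_i)+o_p(1).
\label{eq:linear}
\end{equation}
Their proof, the only earlier one known to us for general $r$, checks the four
hypotheses of \citet[Proposition~2.1]{BS2017}. Differentiability in quadratic
mean comes from a companion paper \citep{PSP2026a}. The root-$n$ rate requires
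modified likelihood criteria, Lipschitz envelopes for each of the cases $k_0>0$,
$k_0<0$ and $k_0=0$, a bracketing inequality and a peeling argument. The two
remaining hypotheses concern the support and are also checked case by case.

Here we prove the same theorems directly. The starting point is that, to show
that a parameter value is not a maximizer, one needs only an \emph{upper} bound
for its likelihood, and the value $-\infty$ does no harm to an upper bound. Write
$R_{\hv}(\xv)$ for the remainder in the second-order Taylor expansion of the
log-density at $\thetao$, with increment $\hv$. We give explicit functions $A$
and $B$ such that, with $u=B(\xv)\|\hv\|$,
\[
|R_{\hv}|\le Au^3\quad(u\le1),
\qquad\qquad
R_{\hv}\le3Au^2\quad(u>1).
\]
The first inequality is an ordinary Taylor estimate, used only while the
endpoint stays away from the observation. The second holds because the
log-density is bounded above and the Taylor polynomial has degree two. Together
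they give $R_{\hv}\le3AB^q\|\hv\|^q$ for every $q\in(2,3]$, and $AB^q$ is
integrable when $qk_0<1$. Such a $q$ exists precisely when $k_0<1/2$. The law of
large numbers for the single function $AB^q$ then supplies all the uniformity
needed to pass from consistency to \eqref{eq:linear}.

No theorem on extreme-value likelihoods is assumed. In particular, we prove the
information identities and the nonsingularity of $I_r(\thetao)$. The consistency
proof is the usual one of \citet{Wald1949} and is included for completeness; the
simplification concerns the steps after it. The same estimates give consistency
of the observed information, which \citet[Remark~4.7]{PSP2026b} defer to later
work.

Section~\ref{sec:model} fixes the notation and Section~\ref{sec:consistency}
states the consistency theorem. Section~\ref{sec:results} states three lemmas and
derives the main results from them, and Section~\ref{sec:discussion} relates the
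argument to earlier ones. The appendix contains the remaining proofs.

\section{Model and notation}
\label{sec:model}

Fix an integer $r\ge1$. For $\thet=(\mu,\sigma,k)$ with $\sigma>0$, put
$z=(x-\mu)/\sigma$ and $w_{\thet}(x)=1-kz$. The extreme-value index is
$\gamma=-k$. On the interval $\{x:w_{\thet}(x)>0\}$ define
\begin{equation}
L_{\thet}(x)=-\int_0^1\frac{z\,dv}{1-vkz},
\qquad
T_{\thet}(x)=\exp L_{\thet}(x).
\label{eq:L}
\end{equation}
Thus $T_{\thet}=w_{\thet}^{1/k}$ for $k\ne0$ and $T_{\thet}=e^{-z}$ for $k=0$. The
$r$GEV law $P_{\thet}$ of $\Xv=(X^{(1)},\ldots,X^{(r)})$ has density
$p_{\thet}=\exp\ell_{\thet}$, where
\begin{equation}
\ell_{\thet}(\xv)=-r\log\sigma-T_{\thet}(x_r)+(1-k)\sum_{j=1}^rL_{\thet}(x_j)
\label{eq:loglik}
\end{equation}
on $S_{\thet}=\{\xv:x_1>\cdots>x_r,\ w_{\thet}(x_j)>0\text{ for all }j\}$, and
$\ell_{\thet}=-\infty$ elsewhere. On $S_{\thet}$, the gradient and Hessian of
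$\ell_{\thet}$ with respect to $\thet$ are denoted by $\score_{\thet}$ and
$\hess_{\thet}$.

The function $T_{\thet}$ maps $\{w_{\thet}>0\}$ decreasingly onto $(0,\infty)$,
with derivative $-T_{\thet}^{1-k}/\sigma$. By a change of variables, under
$P_{\thet}$ the variables $T_j=T_{\thet}(X^{(j)})$ have joint density $e^{-t_r}$
on $0<t_1<\cdots<t_r$. This is the Poisson arrival representation
\citep{Weissman1978}, and it gives $T_j\sim\operatorname{Gamma}(j,1)$. If $a<b$
lie in $\{w_{\thet}>0\}$, and $s=T_{\thet}(b)$, $t=T_{\thet}(a)$, it also gives
\begin{equation}
P_{\thet}\{a\le X^{(r)},\ X^{(1)}\le b\}
=\int_s^t\frac{(y-s)^{r-1}}{(r-1)!}\,e^{-y}\,dy
=e^{-s}-e^{-t}\sum_{j=0}^{r-1}\frac{(t-s)^j}{j!}.
\label{eq:box}
\end{equation}
In particular, $X^{(1)}$ has distribution function $\exp(-T_{\thet})$ on that
interval. The model is therefore identifiable: $\mu$ is the zero of $L_{\thet}$,
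and $-1/\partial_xL_{\thet}(x)=\sigma-k(x-\mu)$.

Throughout, $\Xv_1,\Xv_2,\ldots$ are independent with law $P_{\thetao}$, where
$\thetao=(\mu_0,\sigma_0,k_0)$ is an interior point of a compact set
\[
K\subset\Theta_1=\{(\mu,\sigma,k):\sigma>0,\ k<1\}.
\]
We write $\Ep$ for expectation under $P_{\thetao}$,
$P_nf=n^{-1}\sum_{i\le n}f(\Xv_i)$, and
$I_r(\thetao)=\Ep[\score_{\thetao}\score_{\thetao}^\top]$. Vectors carry the
Euclidean norm and matrices the operator norm.

Replacing $x$ by $(x-\mu_0)/\sigma_0$ and $\thet$ by
$((\mu-\mu_0)/\sigma_0,\sigma/\sigma_0,k)$ changes \eqref{eq:loglik} only by an
additive constant. This reparametrization is an affine bijection of $\Theta_1$,
and all our theorems and corollaries are equivariant under it. In the lemmas and
in all proofs we therefore take $\thetao=(0,1,k_0)$.

\section{Strong consistency}
\label{sec:consistency}

The restriction to $k<1$ enters through the following elementary lemma.

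\begin{lemma}[Bounded density]
\label{lem:bounded}
There is a constant $C_K<\infty$ such that $\ell_{\thet}(\xv)\le C_K$ for all
$\thet\in K$ and $\xv\in\R^r$. For each $\xv$, the map
$\thet\mapsto p_{\thet}(\xv)$ is continuous on $K$.
\end{lemma}

\begin{theorem}[Strong consistency]
\label{thm:consistency}
For every sample, $\thet\mapsto P_n\ell_{\thet}$ attains its maximum on $K$. With
probability one, all sequences of maximizers converge to $\thetao$.
\end{theorem}

This is Theorem~3.1 of \citet{PSP2026b}. Both statements are proved in
Appendix~\ref{app:consistency}, along the lines of that paper and of
\citet{Dombry2015}. From now on $\widehat\thet_n$ denotes any measurable
maximizer over $K$.

\section{Root-$n$ rate and asymptotic normality}
\label{sec:results}

In this section $k_0<1/2$, and $q\in(2,3]$ is fixed so that $qk_0<1$. For $t>0$
put
\[
\beta(t)=8(1+|k_0|)(1+|\log t|)^2\max(1,t^{-k_0}).
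\]
The first lemma says how far the parameter can move before $T_{\thet}(x)$ changes
by more than a constant factor.

\begin{lemma}[Radius of analyticity]
\label{lem:radius}
Let $w_{\thetao}(x)>0$ and $t=T_{\thetao}(x)$. On the ball
$\{\hv\in\mathbb C^3:\beta(t)\|\hv\|<2\}$, formula \eqref{eq:L} defines a
holomorphic function $\hv\mapsto L_{\thetao+\hv}(x)$, and
\[
|L_{\thetao+\hv}(x)-\log t|\le1.
\]
For real $\hv$ in this ball, $w_{\thetao+\hv}(x)>0$.
\end{lemma}

For $\xv\in S_{\thetao}$, let $t_j=T_{\thetao}(x_j)$ and define
\[
A(\xv)=C_0\Bigl(1+t_r+\sum_{j=1}^r|\log t_j|\Bigr),
\qquad
B(\xv)=\max_{j\le r}\beta(t_j),
\qquad
M=3AB^q,
\]
where $C_0=\max\{C_K,\,r(3+|k_0|)\}$. Note that $A,B\ge1$. Since
$T_j\sim\operatorname{Gamma}(j,1)$, the function $A$ has moments of all orders,
and $\Ep B^{q'}<\infty$ for every $q'>0$ with $q'k_0<1$. Choosing such a $q'>q$
and applying H\"older's inequality, we obtain
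\begin{equation}
\Ep(A^2B^q)<\infty,\qquad\text{and in particular}\qquad\Ep M<\infty.
\label{eq:moment}
\end{equation}
For real $\hv$, define on $S_{\thetao}$ the remainder
\[
R_{\hv}=\ell_{\thetao+\hv}-\ell_{\thetao}-\hv^\top\score_{\thetao}
-\tfrac12\hv^\top\hess_{\thetao}\hv,
\]
which may equal $-\infty$.

\begin{lemma}[One-sided Taylor inequality]
\label{lem:taylor}
At every point of $S_{\thetao}$ we have $\|\score_{\thetao}\|\le AB$,
$\|\hess_{\thetao}\|\le AB^2$, and
\begin{alignat}{2}
|R_{\hv}|&\le M\|\hv\|^q&\qquad&\text{if }B\|\hv\|\le1,
\label{eq:two-sided}\\
R_{\hv}&\le M\|\hv\|^q&&\text{if }\thetao+\hv\in K.
\label{eq:one-sided}
\end{alignat}
\end{lemma}

By \eqref{eq:moment}, the score is thus square integrable and the Hessian is
integrable.

\begin{lemma}[Information identities]
\label{lem:information}
We have $\Ep\score_{\thetao}=0$ and $\Ep\hess_{\thetao}=-I_r(\thetao)$, and
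$I_r(\thetao)$ is positive definite.
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:taylor}
and~\ref{app:information}. They yield the main result, which comprises
Proposition~4.1 and Theorem~4.4 of \citet{PSP2026b}.

\begin{theorem}[Asymptotic linearity and normality]
\label{thm:main}
Let $r\ge1$, let $\thetao$ be an interior point of a compact set
$K\subset\Theta_1$, and suppose that $k_0<1/2$. Then the maximum likelihood
estimator over $K$ satisfies \eqref{eq:linear}, and
\[
\sqrt n(\widehat\thet_n-\thetao)\rightsquigarrow N_3\{0,I_r(\thetao)^{-1}\}.
\]
\end{theorem}

\begin{proof}
Put
\[
Z_n=P_n\score_{\thetao},\qquad
J_n=-P_n\hess_{\thetao},\qquad
Q_n(\hv)=\hv^\top Z_n-\tfrac12\hv^\top J_n\hv.
\]
By Lemma~\ref{lem:information}, the central limit theorem and the law of large
numbers, $\sqrt nZ_n\rightsquigarrow N_3\{0,I_r(\thetao)\}$ and
$J_n\to I_r(\thetao)$ almost surely. Let $\lambda>0$ be the smallest eigenvalue
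of $I_r(\thetao)$. Set $\widehat\hv_n=\widehat\thet_n-\thetao$ and
$\hv_n^*=J_n^{-1}Z_n$, with $\hv_n^*=0$ if $J_n$ is singular. Then
$\hv_n^*=O_p(n^{-1/2})$, while
\begin{equation}
B_n:=\max_{i\le n}B(\Xv_i)\le(nP_nB^q)^{1/q}=O_p(n^{1/q})=o_p(n^{1/2}).
\label{eq:max}
\end{equation}
Hence, with probability tending to one, all eigenvalues of $J_n$ exceed
$\lambda/2$, $P_nM\le2\Ep M$, $\thetao+\hv_n^*\in K$ and $B_n\|\hv_n^*\|\le1$. On
this event, \eqref{eq:two-sided} at $\hv_n^*$ and \eqref{eq:one-sided} at
$\widehat\hv_n$ give
\begin{align*}
Q_n(\hv_n^*)-\|\hv_n^*\|^qP_nM
&\le P_n(\ell_{\thetao+\hv_n^*}-\ell_{\thetao})\\
&\le P_n(\ell_{\widehat\thet_n}-\ell_{\thetao})
\le Q_n(\widehat\hv_n)+\|\widehat\hv_n\|^qP_nM.
\end{align*}
Since $Q_n(\hv_n^*)-Q_n(\hv)=\frac12(\hv-\hv_n^*)^\top J_n(\hv-\hv_n^*)$, it
follows that
\begin{equation}
\|\widehat\hv_n-\hv_n^*\|
\le(8\Ep M/\lambda)^{1/2}
\bigl(\|\widehat\hv_n\|^{q/2}+\|\hv_n^*\|^{q/2}\bigr).
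\label{eq:comparison}
\end{equation}

Now $q/2>1$, and $\widehat\hv_n\to0$ by Theorem~\ref{thm:consistency}. With
probability tending to one, the right side of \eqref{eq:comparison} is therefore
at most $(\|\widehat\hv_n\|+\|\hv_n^*\|)/3$, which forces
$\|\widehat\hv_n\|\le2\|\hv_n^*\|$. Thus $\widehat\hv_n=O_p(n^{-1/2})$. Inserting
this in \eqref{eq:comparison} gives
$\widehat\hv_n-\hv_n^*=O_p(n^{-q/4})=o_p(n^{-1/2})$. As
$\sqrt n\hv_n^*=I_r(\thetao)^{-1}\sqrt nZ_n+o_p(1)$, both claims follow.
\end{proof}

Efficiency is a consequence of the same expansion. By \eqref{eq:two-sided} and
\eqref{eq:max}, every sequence $\hv_n=O_p(n^{-1/2})$ satisfies
\begin{equation}
nP_n(\ell_{\thetao+\hv_n}-\ell_{\thetao})=nQ_n(\hv_n)+o_p(1),
\label{eq:lan}
\end{equation}
so the model is locally asymptotically normal. We use Le Cam's third lemma in the
following form \citep[Example~6.7]{vdV1998}. Let $\Lambda_n$ be the
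log-likelihood ratio of an alternative to a null law. Suppose that, under the
null laws, $(Y_n,\Lambda_n)$ converges weakly to a normal vector $(Y,\Lambda)$ in
which the mean of $\Lambda$ is minus half its variance. Then, under the
alternatives, $Y_n\rightsquigarrow Y+\operatorname{Cov}(Y,\Lambda)$.

\begin{corollary}[Asymptotic efficiency]
\label{cor:efficient}
In the setting of Theorem~\ref{thm:main}, let $\psi:K\to\R^m$ have derivative
$\dot\psi$ at $\thetao$. Then $\psi(\widehat\thet_n)$ is best regular. That is,
for every $\hv\in\R^3$, under $P^n_{\thetao+\hv/\sqrt n}$,
\[
\sqrt n\{\psi(\widehat\thet_n)-\psi(\thetao+\hv/\sqrt n)\}
\rightsquigarrow N_m\{0,\dot\psi I_r(\thetao)^{-1}\dot\psi^\top\}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:lan}, the log-likelihood ratio of $P^n_{\thetao+\hv/\sqrt n}$ to
$P^n_{\thetao}$ equals
$\hv^\top\sqrt nZ_n-\frac12\hv^\top I_r(\thetao)\hv+o_p(1)$. By
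\eqref{eq:linear}, it is jointly asymptotically normal with
$Y_n=\sqrt n(\widehat\thet_n-\thetao)$, and the limiting covariance is $\hv$.
Hence $Y_n\rightsquigarrow N_3\{\hv,I_r(\thetao)^{-1}\}$ under
$P^n_{\thetao+\hv/\sqrt n}$. Apply the delta method and subtract
$\sqrt n\{\psi(\thetao+\hv/\sqrt n)-\psi(\thetao)\}\to\dot\psi\hv$.
\end{proof}

This limit is the optimal one in the convolution theorem of \citet{Hajek1970} for
locally asymptotically normal models. Return levels are a special case. For
$0<p<1$ and $y_p=-\log(1-p)$, the $(1-p)$-quantile of $X^{(1)}$ is the smooth
function
\[
z_p(\thet)=\mu-\sigma\log y_p\int_0^1y_p^{\,vk}\,dv.
\]
So $z_p(\widehat\thet_n)$ is best regular, with asymptotic variance
$\nabla z_p(\thetao)^\top I_r(\thetao)^{-1}\nabla z_p(\thetao)$. We have now also
recovered Corollaries~4.5 and~4.6 of \citet{PSP2026b}. The last corollary, proved
in Appendix~\ref{app:taylor}, is an addition to their results.

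\begin{corollary}[Observed information and likelihood ratio]
\label{cor:observed}
In the setting of Theorem~\ref{thm:main},
$-P_n\hess_{\widehat\thet_n}\to I_r(\thetao)$ in probability, and
$2nP_n(\ell_{\widehat\thet_n}-\ell_{\thetao})\rightsquigarrow\chi^2_3$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

\subsection{Relation to earlier proofs}

The rate arguments of \citet{BS2017} and \citet{PSP2026b} need a two-sided
Lipschitz bound on a fixed neighborhood of $\thetao$. They must therefore follow
a power of the density as the endpoint crosses an observation, and also into the
tails, where $T_{\thet}$ and $T_{\thetao}$ are not comparable. For $r\ge2$ both
problems can occur in one vector, which is why \citet{PSP2026b} factorize the
likelihood. In the present proof, derivatives of $T_{\thet}(x)$ are estimated
only where it is within a factor $e$ of $T_{\thetao}(x)$. Everywhere else we use
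the constant $C_K$, which the consistency proof has already supplied. The number
$r$ enters the Taylor bounds only through a sum in $A$ and a maximum in $B$.

Several ingredients have precedents. Neighborhoods that depend on the observation
occur in \citet[Lemma~E.2]{BS2017} and in \citet{PSP2026b}, and \eqref{eq:max}
plays the role of their support condition. A bound of the form \eqref{eq:max} is
also used by \citet{Owen1990} to expand the empirical log-likelihood. The
two-sided estimate \eqref{eq:two-sided} is close in spirit to the expansions on
shrinking balls of \citet{Smith1985} and \citet[Proposition~2.1]{DF2019}. Local
and global bounds for the log-likelihood process are used to locate its maximizer
by \citet{DPR2023} and \citet{CPR2025}. Analyticity as a means of controlling all
likelihood derivatives at once is developed by \citet{Skovgaard1990}. Comparison
with the maximizer of an approximating quadratic is a standard device; see
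\citet{HP1993} and \citet[proof of Theorem~5.23]{vdV1998}. Our contribution is
the pointwise inequality \eqref{eq:one-sided}, valid on all of $K$ with an
integrable coefficient, and the short proof that it makes possible.

\subsection{Scope and extensions}

As in \citet{PSP2026b}, the number $r$ is fixed, the blocks are independent with
the exact $r$GEV law, and the parameter set is compact. We neither use nor
reprove the characterization of differentiability in quadratic mean in
\citet{PSP2026a}.

The exponent $q$ shows where the two thresholds in that work come from. For
$k_0<1/3$ one may take $q=3$, as in the classical third-derivative condition. For
$1/3\le k_0<1/2$, any $q\in(2,1/k_0)$ works with no other change. For
$k_0\ge1/2$ we have $\Ep B^2=\infty$, and the argument gives only consistency.

The proofs of Lemma~\ref{lem:taylor} and Theorem~\ref{thm:main} use little about
the model. Given consistency and the conclusions of
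Lemma~\ref{lem:information}, they need functions $A,B\ge1$ satisfying
\eqref{eq:moment} such that the log-density is at most $A$ on $K$, and extends
holomorphically, with modulus at most $A$, to the ball of radius $2/B$ about
$\thetao$. These conditions may be convenient for other families with a moving
endpoint, which we have not examined here.

\section{Conclusion}

The upper bound on the $r$GEV density that gives consistency also gives the
root-$n$ rate, once it is combined with a Taylor expansion whose radius depends
on the observation. Asymptotic normality and efficiency then follow from the
classical limit theorems, by one argument for all fixed $r$ and all $k_0<1/2$.

\appendix
\section*{Appendix}

Recall that $\thetao=(0,1,k_0)$. Cauchy's estimate is used in one complex
variable: if $\sum_mc_m\zeta^m$ converges and has modulus at most $C$ for
$|\zeta|<\rho$, then $|c_m|\le C\rho^{-m}$.

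\section{Proof of strong consistency}
\label{app:consistency}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
For $\xv\in S_{\thet}$ put $t_j=T_{\thet}(x_j)$. Since $t_j\le t_r$,
\[
p_{\thet}(\xv)\le\prod_{j=1}^r\sigma^{-1}t_j^{1-k}e^{-t_j/r}.
\]
On $K$, both $\sigma$ and $1-k$ stay in a compact subset of $(0,\infty)$. Each
factor is therefore bounded, and tends to zero as $t_j\to0$ or $t_j\to\infty$,
uniformly on $K$. This gives $C_K$.

For fixed $\xv$, continuity at $\thet^*\in K$ is clear from \eqref{eq:L} and
\eqref{eq:loglik} unless $w_{\thet^*}(x_j)=0$ for some $j$. In that case
$k^*\ne0$ and $p_{\thet^*}(\xv)=0$. If $\thet\to\thet^*$ with $\xv\in S_{\thet}$,
then $t_j=w_{\thet}(x_j)^{1/k}$ tends to $0$ or $\infty$, so
$p_{\thet}(\xv)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
The likelihood is continuous on the compact set $K$, so maximizers exist. The
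variable $\ell_{\thetao}(\Xv)=-T_r+(1-k_0)\sum_j\log T_j$ is integrable. By
identifiability and the positivity of the Kullback--Leibler divergence,
$\Ep\ell_{\thet}<\Ep\ell_{\thetao}$ for $\thet\in K\setminus\{\thetao\}$.

For a relatively open ball $U\subset K$ centered at such a $\thet$, let
$\ell_U=\sup_{\thet'\in U}\ell_{\thet'}$. By Lemma~\ref{lem:bounded}, this
supremum can be taken over a countable dense subset, so it is measurable.
Moreover, it is at most $C_K$ and decreases to $\ell_{\thet}$ as the radius tends
to zero. Monotone convergence gives $\Ep\ell_U<\Ep\ell_{\thetao}$ for a small
enough radius.

For each integer $m\ge1$, finitely many such balls cover
$\{\thet\in K:\|\thet-\thetao\|\ge1/m\}$. The strong law applies to functions
bounded above, even if their mean is $-\infty$. Almost surely, then,
$P_n\ell_U<P_n\ell_{\thetao}$ for each of these balls and all large $n$, and
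every maximizer lies within $1/m$ of $\thetao$. Intersect these events over $m$.
\end{proof}

\section{Analyticity and the Taylor bounds}
\label{app:taylor}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Write $(\mu,\sigma,k)=\thetao+\hv$, $z=(x-\mu)/\sigma$ and
$\eta=2(1+|x|)\|\hv\|$. Since $\beta\ge8$, we have $\|\hv\|<1/4$, so
$|\sigma|>1/2$ and $|z|\le2(1+|x|)$. As $z-x=-\{\mu+(\sigma-1)x\}/\sigma$,
\begin{equation}
|z-x|\le\eta,\qquad
|z(k-k_0)|\le\eta,\qquad
|kz-k_0x|\le(1+|k_0|)\eta.
\label{eq:increments}
\end{equation}
Let $w=1-k_0x=t^{k_0}$. The identity $x/w=-\log t\int_0^1t^{-vk_0}\,dv$ shows
that $(1+|x|)/w\le(1+|\log t|)\max(1,t^{-k_0})$. Hence
\begin{equation}
(1+|k_0|)(1+|\log t|)\,\frac\eta w\le\frac{\beta(t)\|\hv\|}4<\frac12.
\label{eq:small}
\end{equation}

For $0\le v\le1$ put $d_v=1-vk_0x=1-v+vw$. Then $d_v>0$ and $d_v\ge vw$. By
\eqref{eq:increments} and \eqref{eq:small},
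\[
|(1-vkz)-d_v|\le vw/2\le d_v/2.
\]
So the denominator in \eqref{eq:L} has real part at least $d_v/2$ throughout the
ball, and the integral is holomorphic in $\hv$. Taking $v=1$ shows that
$w_{\thetao+\hv}(x)>0$ when $\hv$ is real. Finally, by \eqref{eq:increments},
\begin{align*}
|L_{\thetao+\hv}(x)-\log t|
&=\left|\int_0^1\frac{z-x+vxz(k-k_0)}{(1-vkz)\,d_v}\,dv\right|\\
&\le2\eta\int_0^1\frac{1+v|x|}{d_v^2}\,dv
\le\frac{2\eta}{w}(1+|\log t|).
\end{align*}
The last step uses $\int_0^1d_v^{-2}\,dv=1/w$, $v/d_v\le1/w$ and
$\int_0^1|x|d_v^{-1}\,dv=|\log t|$. By \eqref{eq:small}, the result is at most
one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Fix $\xv\in S_{\thetao}$ and apply Lemma~\ref{lem:radius} to each coordinate. On
the complex ball $B\|\hv\|<2$, the right side of \eqref{eq:loglik} at
$\thet=\thetao+\hv$ is holomorphic in $\hv$, and for real $\hv$ it is the
log-density, because $\xv\in S_{\thetao+\hv}$. On this ball $|\log\sigma|\le1$
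for the principal branch, and $|1-k|\le2+|k_0|$, so
\begin{equation}
|\ell_{\thetao+\hv}(\xv)|
\le r+et_r+(2+|k_0|)\sum_{j=1}^r(1+|\log t_j|)\le A.
\label{eq:holomorphic-bound}
\end{equation}

Now let $\hv\ne0$ be any real vector and put $u=B\|\hv\|$. For $|\zeta|<2/u$
write $\ell_{\thetao+\zeta\hv}(\xv)=\sum_{m\ge0}c_m\zeta^m$. Cauchy's estimate
gives
\[
|c_m|\le A(u/2)^m.
\]
Since $c_1=\hv^\top\score_{\thetao}$ and
$c_2=\frac12\hv^\top\hess_{\thetao}\hv$, the bounds on the score and the Hessian
follow.

If $u\le1$, the series converges at $\zeta=1$, and $q\le3$ gives
\[
|R_{\hv}|\le A\sum_{m\ge3}(u/2)^m\le Au^3\le Au^q.
\]
If $u>1$ and $\thetao+\hv\in K$, then $\ell_{\thetao+\hv}(\xv)\le C_K\le A$,
whether or not $\xv\in S_{\thetao+\hv}$. Since $q\ge2$,
\[
R_{\hv}\le A+|c_0|+|c_1|+|c_2|\le A(2+u/2+u^2/4)\le3Au^2\le3Au^q.
\]
As $3Au^q=M\|\hv\|^q$, this proves \eqref{eq:two-sided} and \eqref{eq:one-sided}.
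\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:observed}]
Fix $\xv\in S_{\thetao}$, a real unit vector $\ev$ and a real $\hv$ with
$0<u=B\|\hv\|<1$. The function $\phi(\zeta)=\ev^\top\hess_{\thetao+\zeta\hv}\ev$
is holomorphic for $|\zeta|<1/u$. There $|\phi|\le2AB^2$, by
\eqref{eq:holomorphic-bound} and Cauchy's estimate in the direction $\ev$ with
radius $1/B$. The Schwarz lemma gives
$|\phi(1)-\phi(0)|\le4AB^2u\le4AB^2u^{q-2}\le2M\|\hv\|^{q-2}$. By
\eqref{eq:max} and Theorem~\ref{thm:main}, $B_n\|\widehat\hv_n\|<1$ with
probability tending to one, and then
\[
\|P_n\hess_{\widehat\thet_n}+J_n\|\le2\|\widehat\hv_n\|^{q-2}P_nM=o_p(1).
\]
This proves the first claim. By \eqref{eq:lan} and \eqref{eq:linear}, the
likelihood ratio statistic equals $nZ_n^\top I_r(\thetao)^{-1}Z_n+o_p(1)$, which
proves the second.
\end{proof}

\section{Information identities}
\label{app:information}

\begin{proof}[Proof of Lemma~\ref{lem:information}]
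In this proof $\nabla$ denotes differentiation in $\thet$ at $\thetao$. With
$t=T_{\thetao}(x)$, we have $|T_{\thetao+\hv}(x)|\le et$ on the ball of
Lemma~\ref{lem:radius}. Cauchy's estimate therefore gives
\begin{equation}
\|\nabla T_{\thet}(x)\|+\|\nabla^2T_{\thet}(x)\|\le et\beta(t)^2.
\label{eq:T-derivatives}
\end{equation}
This bound grows at most polynomially as $t\to\infty$. It tends to zero as
$t\to0$, because $k_0<1/2$.

Fix $a<b$ in $\{w_{\thetao}>0\}$. For $\thet$ near $\thetao$ we have
$w_{\thet}>0$ on $[a,b]$, and the right side of \eqref{eq:loglik} is jointly
smooth in $\thet$ and $\xv\in[a,b]^r$. The left side of \eqref{eq:box} may thus
be differentiated twice under the integral sign. Its first two derivatives at
$\thetao$ are the expectations of the integrable functions $\score_{\thetao}$ and
$\hess_{\thetao}+\score_{\thetao}\score_{\thetao}^\top$ over the event
$\{a\le X^{(r)},\ X^{(1)}\le b\}$.

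Keep $b$ fixed and let $a$ decrease so that $t=T_{\thetao}(a)\to\infty$. By
\eqref{eq:T-derivatives}, the first two derivatives of the last term in
\eqref{eq:box} are bounded by $e^{-t}$ times a polynomial in $t$, so they vanish
in the limit. Dominated convergence yields
\begin{align}
\Ep\bigl[\score_{\thetao}\ind\{X^{(1)}\le b\}\bigr]
&=\nabla e^{-T_{\thet}(b)},
\label{eq:first}\\
\Ep\bigl[(\hess_{\thetao}+\score_{\thetao}\score_{\thetao}^\top)
\ind\{X^{(1)}\le b\}\bigr]
&=\nabla^2e^{-T_{\thet}(b)}.
\notag
\end{align}
Now let $b$ increase so that $T_{\thetao}(b)\to0$. Both right sides tend to zero
by \eqref{eq:T-derivatives}, and dominated convergence gives the two identities.

Suppose that $\ev^\top I_r(\thetao)\ev=0$ for some $\ev\in\R^3$. Then
$\ev^\top\score_{\thetao}=0$ almost surely, and \eqref{eq:first} shows that
$\ev^\top\nabla L_{\thet}(b)=0$ for all $b$ near zero. By \eqref{eq:L},
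\[
\nabla L_{\thet}(b)=\left(\frac1{1-k_0b},\ \frac b{1-k_0b},\
-b^2\int_0^1\frac{v\,dv}{(1-vk_0b)^2}\right)^{\!\top}.
\]
As $b\to0$, the three components are asymptotic to $1$, $b$ and $-b^2/2$. They
are therefore linearly independent functions of $b$, and $\ev=0$.
\end{proof}

\end{document}
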